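# HIGHER-ORDER COLLISIONS FROM ONE DERIVATIVE: STEIN RATIOS, CUMULANT CHARTS, AND RESIDUAL CERTIFICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a moment-balanced Gaussian mixture collapses to a Gaussian, its Wasserstein metric can vanish to arbitrarily high order. Anonymous (2026) proved that the first unmatched cumulant is nevertheless a nondegenerate $C^1$ coordinate, in which natural-gradient steps contract. That proof bounds quantile derivatives of every order by two inductions and identifies the leading one by Fourier inversion. We prove the full theorem with a single differentiation of the quantile equation. The derivative is a ratio of two explicit Hermite series, and the coefficients of its numerator measure the failure of the Gaussian moment recursion. Moment matching therefore removes the low-order terms directly. One tail bound and Jensen's inequality control the rest. We also reprove the residual certificate of the same paper without matrix square roots or spectral decompositions.

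## 1 INTRODUCTION

The generator $Y_a=aX+\sqrt{1-a^2}\,Z$ moves its samples at unit mean-square speed when $a=0$. If $X$ shares its first $m-1$ moments with the standard Gaussian $Z$, however, the law of $Y_a$ moves only at speed of order $a^{m-1}$. To use $a^m$ as a coordinate, one must exhibit this cancellation in the *derivative* of the quantile function, with a remainder that is integrable in the tails.

Anonymous (2026), cited below as [CQ], does this in its all-order radial resolution theorem [CQ, Theorem 5.1]. That paper does not label a single result as its main theorem. We take this one as the principal target because it is the central analytic result: the finite-mixture hierarchy and the asymptotics of the rotational metric both rest on it. We also treat the residual certificate [CQ, Theorem 3.1], on which the algorithmic half of that paper rests.

Our first contribution is a short proof of the collision theorem, with all of its hypotheses and conclusions retained. The original argument takes $m+1$ derivatives of the quantile, or $m+2$ in the symmetric case. Ours takes one, whatever the value of $m$. Our second, smaller contribution is a direct proof of the step bound and coordinate invariance in the certificate. No result of [CQ] is assumed.

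## 2 THE PULLBACK METRIC AND THE QUANTILE CURVE

Let $p_\theta$, with $\theta\in\mathbb R^P$, be positive densities, and fix $\mu=p_\theta\,dx$. Put

$$
\mathcal E(\phi,\psi)=\int\nabla\phi\cdot\nabla\psi\,d\mu,\qquad \ell_i(\psi)=\int\psi\,\partial_ip_\theta\,dx .
$$

The potential $\phi_i$ solves $\mathcal E(\phi_i,\cdot)=\ell_i$ on the weighted Sobolev space. The field $Au=\sum_iu_i\nabla\phi_i$ is the velocity of least $L^2(\mu)$ norm that solves the continuity equation in direction $u$. The pullback metric is $G=A^*A$.

Write $\gamma,\varphi,\Phi$ for the standard Gaussian law, density and distribution function. Unmarked norms and inner products are those of $L^2(\gamma)$. For a smooth curve of positive densities $p_a$ on the line, with distribution functions $F_a$, set $q_a=F_a^{-1}\circ\Phi$. Then

$$
\partial_aq_a=-\frac{\partial_aF_a}{p_a}\circ q_a,\qquad G_{aa}=\|\partial_aq_a\|^2,\qquad W_2(p_a,p_{a'})=\|q_a-q_{a'}\|, \tag{2.1}
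$$

whenever the norms are finite. The first formula is implicit differentiation. For the second, $-\partial_aF_a/p_a$ solves the continuity equation, and it is the only solution in $L^2(p_a)$. Indeed, if $u$ is the difference of two solutions, then $p_au$ is constant and integrable, hence zero. The third formula is the optimality of monotone transport (Villani, 2003, Theorem 2.18).

The monic Hermite polynomials $H_k$ are orthogonal in $L^2(\gamma)$, with $\|H_k\|^2=k!$. They satisfy

$$
\sum_{k\ge0}H_k(x)\frac{t^k}{k!}=e^{tx-t^2/2},\qquad \sum_{k\ge0}|H_k(x)|\frac{|t|^k}{k!}\le e^{|tx|+t^2/2}. \tag{2.2}
$$

The identity is their definition. The inequality follows by multiplying the series of $e^{tx}$ and $e^{-t^2/2}$ and taking absolute values term by term.

## 3 COLLISION GENERATORS THROUGH A STEIN RATIO

Let $m\ge3$. Let $X$ be a bounded random variable, independent of $Z\sim\gamma$, such that

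$$
\mathbb EX^k=\mathbb EZ^k\quad(0\le k<m),\qquad c:=\mathbb EH_m(X)\ne0 .
$$

Fix $a_0\in(0,1)$. For $0\le a\le a_0$, let $q_a$ be the quantile map of $Y_a=aX+\sqrt{1-a^2}\,Z$, as in Section 2. The cumulant $\kappa=ca^m$ ranges over a compact interval $I$ with endpoint zero, and we write $Q_\kappa=q_a$. Set $\sigma=2$ if $X$ is symmetric and $\sigma=1$ otherwise.

**Theorem 3.1** (Collision theorem; [CQ, Theorem 5.1])**.** *For each $1\le r<\infty$, the curve $Q:I\to L^r(\gamma)$ is $C^1$, with one-sided derivatives at the endpoints, and*

$$
Q_\kappa=\mathrm{Id}+\frac{\kappa}{m!}H_{m-1}+O_{L^r}\big(|\kappa|^{1+\sigma/m}\big),\qquad Q'_\kappa=\frac{H_{m-1}}{m!}+O_{L^r}\big(|\kappa|^{\sigma/m}\big). \tag{3.1}
$$

*The chart metric $h_m(\kappa)=\|Q'_\kappa\|^2$, the raw metric and the loss satisfy, as $a\downarrow0$,*

$$
h_m(0)=\frac1{m\,m!},\qquad G_{aa}\sim\frac{mc^2}{m!}a^{2m-2},\qquad \tfrac12W_2^2(\mathrm{Law}(Y_a),\gamma)\sim\frac{c^2}{2m\,m!}a^{2m}. \tag{3.2}
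$$

*For all small $\varepsilon>0$ and all $\kappa,\kappa_*\in I_\varepsilon:=I\cap[-\varepsilon,\varepsilon]$, zero included, the projected natural-gradient step*

$$
\kappa^+=\Pi_{I_\varepsilon}\left(\kappa-\frac{\langle Q_\kappa-Q_{\kappa_*},Q'_\kappa\rangle}{\|Q'_\kappa\|^2}\right) \tag{3.3}
$$

*satisfies $|\kappa^+-\kappa_*|\le C\varepsilon^{\sigma/m}|\kappa-\kappa_*|$. Constants depend only on the law of $X$, on $a_0$, and, in (3.1), on $r$.*

*Proof mechanism.* Put $s=\sqrt{1-a^2}$, $b=a/s$, $\xi=q_a(z)/s$ and $\mu_k=\mathbb EX^k$. One differentiation gives the exact formula

$$
\partial_aq_a(z)=\frac{\sum_{k\ge0}d_k\,b^kH_k(\xi)/k!}{\sum_{k\ge0}\mu_k\,b^kH_k(\xi)/k!},\qquad d_k=\mu_{k+1}-k\mu_{k-1},\quad d_0=\mu_1. \tag{3.4}
$$

Gaussian moments obey the recursion $d_k=0$. The numerator therefore starts at $k=m-1$, with coefficient $c$. The denominator is $1+O(a^2)$ for each $z$, and Jensen's inequality bounds it below uniformly in $z$. Dividing by $d\kappa/da=mca^{m-1}$ gives the tangent $H_{m-1}/m!$. Appendix A contains the complete proof. □

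### 3.1 TWO CONCRETE MIXTURES

If $X$ is uniform on $\{-1,1\}$, the first nonzero coefficient is $d_3=1-3=-2$. The leading velocity is $-a^3H_3/3$, so the metric and loss are asymptotic to $2a^6/3$ and $a^8/48$.

If $X$ takes the values $-\sqrt3,0,\sqrt3$ with probabilities $1/6,2/3,1/6$, the first nonzero coefficient is $d_5=9-15=-6$. The leading velocity is $-a^5H_5/20$, which gives $3a^{10}/10$ and $a^{12}/240$. Both examples agree with [CQ, Table 1].

## 4 THE RESIDUAL CERTIFICATE WITHOUT WHITENING

Return to the general family of Section 2, and assume $\operatorname{Var}_\mu\psi\le C_{\rm P}\mathcal E(\psi,\psi)$. Take trial potentials $\widetilde\phi_i$ whose residuals

$$
r_i=\big(\partial_ip_\theta+\operatorname{div}(p_\theta\nabla\widetilde\phi_i)\big)/p_\theta
$$

are centered and belong to $L^2(\mu)$. As in [CQ], the trials satisfy the boundary condition, so that $\ell_i(\psi)-\mathcal E(\widetilde\phi_i,\psi)=\int r_i\psi\,d\mu$. Define

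$$
L_{ij}=\ell_i(\widetilde\phi_j)+\ell_j(\widetilde\phi_i)-\mathcal E(\widetilde\phi_i,\widetilde\phi_j),\qquad R_{ij}=\int r_ir_j\,d\mu .
$$

**Theorem 4.1** (Certificate theorem; [CQ, Theorem 3.1])**.** *One has $L\preceq G\preceq L+C_{\rm P}R$. Suppose also that $L\succeq0$ and $C_{\rm P}R\preceq\eta L$ for some $\eta\ge0$. Then $L\preceq G\preceq(1+\eta)L$ and $\ker L=\ker G$. For $g\in\operatorname{ran}G$, the velocities $v=-AG^\dagger g$ and $v_L=-AL^\dagger g$ satisfy*

$$
\|v_L-v\|_{L^2(\mu)}\le\eta\|v\|_{L^2(\mu)},\qquad g^TG^\dagger g\le g^TL^\dagger g\le(1+\eta)\,g^TG^\dagger g. \tag{4.1}
$$

*For any matrix $J$ with $P$ rows, these statements persist when $(A,G,L,R,g)$ is replaced by $(AJ,J^TGJ,J^TLJ,J^TRJ,J^Tg)$. If $\operatorname{ran}(AJ)=\operatorname{ran}A$, both velocities are unchanged.*

*Proof mechanism.* The bracket is the classical energy estimate. For (4.1), take any solutions of $Gx=g=Ly$ and test the identity $G(y-x)=(G-L)y$ against $y-x$. The velocities do not depend on which solutions are chosen, and this also gives invariance. Appendix B contains the complete proof. □

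## 5 SCOPE, COMPARISON, AND CONCLUSION

Both theorems are due to [CQ], which contains the only earlier proof of the full collision theorem known to us. The table lists the steps that have been replaced.

| Task | Route in [CQ] | Route here |
|---|---|---|
| Bound the remainder | Induction on mixed derivatives of the posterior mean, then induction on derivatives of $q_a$ | One series tail and Jensen's inequality |
| Find the leading term | Fourier inversion, then implicit differentiation to order $m$ | The Gaussian moment recursion |
| Pass to $L^r$ | Higher-order smoothness and Taylor's theorem in $L^r$ | Dominated convergence for one derivative |
| Bound the step error | Restriction to the quotient, whitening and a spectral bound | Cauchy–Schwarz |
| Prove invariance | A pseudoinverse identity proved by singular value decomposition | Solutions differ by kernel vectors |

Several short steps are shared with [CQ] and are proved again below. They are the first derivative of the quantile equation, the elementary bound on the quantile's location, the Gauss–Newton contraction argument, and the residual bracket, whose scalar form is classical (Repin, 2008). In particular, (3.4) is a rewriting of [CQ, equation (K.1)]. The simplification comes from recognizing its numerator as the operator of Stein (1972) applied to the Hermite generating function. After that, no further differentiation is needed.

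The closest other work is Chen & Niles-Weed (2020). After rescaling, their Theorem 2.1 gives the loss asymptotic in (3.2), and it holds in any dimension and for sub-Gaussian laws. It is proved by a Moser coupling and a separate lower bound, and it does not assert the differentiated expansion (3.1). We borrow the pairing of a Hermite expansion with a Jensen lower bound from that paper and from Wu & Yang (2020).

Bounding transport by the velocity of the Ornstein–Uhlenbeck flow goes back to Otto & Villani (2000). Ledoux et al. (2015) and Bonis (2020; 2023) estimate this velocity through Stein identities, and Bonis uses Hermite series to do so. The leading term in (3.1) is the familiar correction of Cornish & Fisher (1938). The argument for (4.1) is a standard perturbation estimate in the manner of Strang (1972). We claim none of these tools as new.

The proof gives the remainders in (3.1) pointwise, with envelope $Ce^{C|z|}$. It does not give the polynomial bounds on all higher derivatives in [CQ, Lemma K.1], which are not part of the theorem. The descent and rotated-product theorems of [CQ] are separate results and are not reproved here. For the collision theorem, one exact formula for the first derivative suffices at every order.

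## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified or refereed.

## A COMPLETE PROOF OF THE COLLISION THEOREM

Choose $B\ge1$ with $|X|\le B$, and put $s_0=\sqrt{1-a_0^2}$. Recall that $s=\sqrt{1-a^2}$, $b=a/s$ and $\xi=q_a(z)/s$.

### A.1 THE EXACT RATIO

The function $F_a(x)=\mathbb E\,\Phi((x-aX)/s)$ is smooth on $(-1,1)\times\mathbb R$ and has positive $x$-derivative. Hence $q_a(z)$ is $C^1$ in $a$. Define

$$
w(y)=\frac{\varphi(\xi-by)}{\varphi(\xi)}=e^{b\xi y-b^2y^2/2}=\sum_{k\ge0}\frac{b^kH_k(\xi)}{k!}\,y^k .
$$

Direct calculation, using $1+b^2=s^{-2}$, gives

$$
\partial_a\frac{x-aX}{s}=\frac{ax-X}{s^3},\qquad yw(y)-w'(y)=\frac{y-aq_a(z)}{s^2}\,w(y).
$$

The first formula in (2.1) therefore reads

$$
\partial_aq_a(z)=\frac{\mathbb E[(X-aq_a(z))\,w(X)]}{s^2\,\mathbb Ew(X)}=\frac{\mathbb E[Xw(X)-w'(X)]}{\mathbb Ew(X)}=:\frac ND. \tag{A.1}
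$$

The series for $w$ and $w'$ converge uniformly on $[-B,B]$. Taking expectations term by term shows that $N$ and $D$ are the numerator and denominator of (3.4).

Gaussian moments satisfy $\mathbb EZ^{k+1}=k\,\mathbb EZ^{k-1}$, and $H_m$ is monic with $\mathbb EH_m(Z)=0$. Moment matching thus gives

$$
d_0=\dots=d_{m-2}=0,\qquad d_{m-1}=\mathbb EX^m-\mathbb EZ^m=c. \tag{A.2}
$$

If $X$ is symmetric, then $c\ne0$ forces $m$ to be even, and so $d_m=\mu_{m+1}-m\mu_{m-1}=0$ as well.

### A.2 ONE TAIL BOUND

Write $\mathcal O(a^n)$ for any function bounded in absolute value by $Ca^ne^{C|z|}$ on $[0,a_0]\times\mathbb R$. Polynomials in $z$ are $\mathcal O(1)$. Orders add under multiplication, and integration from $0$ to $a$ raises the order by one.

The equation $\Phi(z)=\mathbb E\,\Phi(\xi-bX)$ and the monotonicity of $\Phi$ give $|\xi-z|\le bB\le B/s_0$. Also $|\mu_k|,|d_k|\le(k+1)B^{k+1}\le B(2B)^k$. Put $T=2B/s_0$, so that $2Bb\le aT$. For each $n$, (2.2) gives

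$$
\sum_{k\ge n}\big(|\mu_k|+|d_k|\big)\frac{b^k|H_k(\xi)|}{k!}\le2B\,a^ne^{T|\xi|+T^2/2}=\mathcal O(a^n). \tag{A.3}
$$

Since $\mu_0=1$ and $\mu_1=0$, this shows that $D=1+\mathcal O(a^2)$. Jensen's inequality gives

$$
D\ge\exp\mathbb E\big[b\xi X-b^2X^2/2\big]=e^{-b^2/2}\ge e^{-1/(2s_0^2)},
$$

so $1/D=1+\mathcal O(a^2)$ too. Applying (A.2) and (A.3) to $N$, we obtain

$$
\partial_aq_a(z)=\frac{c\,b^{m-1}}{(m-1)!}H_{m-1}(\xi)+\mathcal O(a^{m-1+\sigma}). \tag{A.4}
$$

In particular $\partial_aq_a=\mathcal O(a^{m-1})$, and integration gives $q_a(z)=z+\mathcal O(a^m)$. Since $1/s=1+O(a^2)$, it follows that $\xi=z+\mathcal O(a^2)$ and $b=a(1+O(a^2))$. Substituting these into the polynomial term of (A.4) yields

$$
\partial_aq_a(z)=\frac{c\,a^{m-1}}{(m-1)!}H_{m-1}(z)+\mathcal O(a^{m-1+\sigma}). \tag{A.5}
$$

### A.3 THE CHART, THE CONSTANTS, AND THE CONTRACTION

Define $U_\kappa=\partial_aq_a/(mca^{m-1})$ for $\kappa\ne0$, and $U_0=H_{m-1}/m!$. By (A.5),

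$$
|U_\kappa(z)-U_0(z)|\le C|\kappa|^{\sigma/m}e^{C|z|}. \tag{A.6}
$$

For each $z$, the function $\kappa\mapsto U_\kappa(z)$ is therefore continuous on $I$. Away from zero it is the derivative of the continuous function $\kappa\mapsto Q_\kappa(z)$. Hence

$$
Q_\kappa(z)-Q_\lambda(z)=\int_\lambda^\kappa U_t(z)\,dt\qquad(\kappa,\lambda\in I). \tag{A.7}
$$

All the $U_t$, and so all difference quotients of $Q$, are dominated by one function $Ce^{C|z|}$, which lies in every $L^r(\gamma)$ with $r<\infty$. Dominated convergence shows that $Q\in C^1(I;L^r(\gamma))$ and $Q'=U$. Now (A.6), together with (A.7) at $\lambda=0$, gives (3.1).

Next, $h_m(0)=\|U_0\|^2=(m-1)!/(m!)^2=1/(m\,m!)$. By (2.1) and (3.1),

$$
G_{aa}=(mca^{m-1})^2h_m(\kappa),\qquad W_2^2(\mathrm{Law}(Y_a),\gamma)=\|Q_\kappa-\mathrm{Id}\|^2\sim\kappa^2h_m(0).
$$

Since $h_m$ is continuous, this proves (3.2).

Finally, by (A.7), the error of the step (3.3) before projection is

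$$
\kappa-\kappa_*-\frac{\langle Q_\kappa-Q_{\kappa_*},U_\kappa\rangle}{\|U_\kappa\|^2}=\int_{\kappa_*}^{\kappa}\frac{\langle U_\kappa-U_t,U_\kappa\rangle}{\|U_\kappa\|^2}\,dt .
$$

On $I_\varepsilon$, (A.6) gives $\|U_\kappa-U_t\|\le C\varepsilon^{\sigma/m}$, and also $\|U_\kappa\|\ge\|U_0\|/2$ once $\varepsilon$ is small. By Cauchy–Schwarz, the integral is at most $C'\varepsilon^{\sigma/m}|\kappa-\kappa_*|$ in absolute value. Projection onto $I_\varepsilon$ cannot increase the distance to $\kappa_*\in I_\varepsilon$. □

## B COMPLETE PROOF OF THE CERTIFICATE THEOREM

### B.1 THE BRACKET AND THE KERNEL

Put $\Delta=G-L$. For $u\in\mathbb R^P$, let $e=\sum_iu_i(\phi_i-\widetilde\phi_i)$ and $r_u=\sum_iu_ir_i$. Expand the square, then use the centering of $r_u$ and the Poincaré inequality:

$$
u^T\Delta u=\mathcal E(e,e)=\int r_ue\,d\mu\le\big(C_{\rm P}\,u^TRu\big)^{1/2}\,\mathcal E(e,e)^{1/2}.
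$$

Thus $0\preceq\Delta\preceq C_{\rm P}R$. Under the additional hypotheses, $0\preceq L\preceq G\preceq(1+\eta)L$. The symmetric matrices $L$ and $G$ therefore have the same kernel, namely $\ker A$, and the same range.

### B.2 THE STEP

Take any $x,y$ with $Gx=g=Ly$. They differ from $G^\dagger g$ and $L^\dagger g$ by vectors in $\ker A$. Hence $v=-Ax$ and $v_L=-Ay$, while $g^TG^\dagger g=g^Tx$ and $g^TL^\dagger g=g^Ty$. The difference $\delta=y-x$ satisfies

$$
G\delta=\Delta y,\qquad L\delta=\Delta x .
$$

Write $|u|_G=\|Au\|_{L^2(\mu)}$. The inequality $\Delta\preceq\eta L$ is equivalent to $(1+\eta)\Delta\preceq\eta G$. Cauchy–Schwarz for the form $\Delta$ then gives

$$
(1+\eta)|\delta|_G^2=(1+\eta)\,\delta^T\Delta y\le\eta\,|\delta|_G|y|_G\le\eta\,|\delta|_G|x|_G+\eta\,|\delta|_G^2 .
$$

So $|\delta|_G\le\eta|x|_G$, which is the first part of (4.1). The second part follows from

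$$
g^T\delta=(x+\delta)^TL\delta=x^T\Delta x+\delta^TL\delta\ge0,\qquad g^T\delta=x^TG\delta\le\eta|x|_G^2=\eta\,g^Tx .
$$

### B.3 CHANGES OF COORDINATES

Congruence by $J$ preserves inequalities between quadratic forms. Also, $J^Tg=(AJ)^*Ax$ lies in $\operatorname{ran}(AJ)^*=\operatorname{ran}(J^TGJ)$. The argument above therefore applies to the transformed data.

If $\operatorname{ran}(AJ)=\operatorname{ran}A$, choose $x',y'$ with $AJx'=Ax$ and $AJy'=Ay$. Then $Jx'-x$ and $Jy'-y$ lie in the common kernel of $G$ and $L$, so

$$
J^TGJx'=J^Tg=J^TLJy'.
$$

By Appendix B.2, any such solutions give the transformed velocities. These are $-AJx'=v$ and $-AJy'=v_L$. □
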